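# Complete Learning of Neural Networks with Self-Feedback Connections by O(n) Matrix Products

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Zhang, and Wu stated that m binary samples can be made stable states of an n-element threshold network, whenever this is possible, in O(mn⁴ ln n) arithmetic operations. Applying the best linear programming methods to each element lowers the coefficient of m to n³. We give a randomized algorithm that never errs and whose expected cost is that of O(n) products of the sample matrix with an n × n matrix, plus O(n^(5+ε)) further operations. With current matrix multiplication bounds this is O(mn^(9/4+ε) + n^(5+ε)). Once m exceeds a suitable power of n, it is O(mn^(2+ε)), so the whole network is learned almost within the best known bound for one element. The method also finds a network with the largest possible common one-step attractive radius.**

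## I. Introduction

A network used as an associative memory should have its training samples $s^1,\dots,s^m\in\{\pm1\}^n$ as stable states. A learning algorithm is *complete* if it finds nontrivial weights with this property whenever they exist. The task consists of $n$ systems of linear inequalities, one for each element. Each system has $m$ inequalities and $n$ unknowns.

The main theorem of Zhang, Zhang, and Wu [1] states that an ellipsoid algorithm is complete and takes $O(mn^4\ln n)$ operations. Its proof has a gap (see Section V). However, Vaidya's cutting-plane method [2], applied to threshold elements by Maass and Turán [3], attains this bound up to an additive polynomial in $n$. Clarkson's algorithm [4] solves one system in $O(mn^2)+\mathrm{poly}(n)$ operations. The interior-point method of [5] needs $\tilde O(mn^2+n^{3.5})$, because the weights may require $\Theta(n\log n)$ bits [6]. Here $\tilde O$ hides logarithmic factors. For the whole network, the best coefficient of $m$ known to us is therefore $n^3$.

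We lower this coefficient to $n^{2+\varepsilon}$. Let $M(m,n)$ be the cost of multiplying an $m\times n$ matrix by an $n\times n$ matrix. Theorem 1 gives a complete algorithm of expected complexity

$$O\big(n\,M(m,n)+n^{5+\varepsilon}\big).$$

For every fixed $b>2$ and all $m\ge n^b$, this beats the earlier bounds by a power of $n$.

One matrix product checks a candidate weight vector for every element against every sample. We arrange that $O(n)$ such products suffice, while each element pays for only one cutting-plane computation. That computation is interrupted as soon as it has produced $O(n)$ suitable candidates. Every candidate may be wrong, but a positive combination of them, found without looking at the samples, is an exact solution.

Several ingredients come from earlier work. The reweighting of constraints is Clarkson's [4], with the large multiplier of Assadi, Karpov, and Zhang [7]. Their algorithms solve a new linear program in every round, which we avoid. Replacing a full check by random tests goes back to Angluin [8]. The passage from an overwhelming majority of halfspaces to a single halfspace, through Helly's theorem, appears in [9]. We carry it out by Forster's scaling [10], which has been used to compute centerpoints [11], [12]. Lemma 2 is an elementary variant of that idea. Our contribution is the learning algorithm built from these ingredients, and its complexity bounds.

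As in [1], we count arithmetic operations and comparisons on real numbers. The samples are distinct, so $m\le2^n$. Constants may depend on the fixed number $\varepsilon\in(0,1)$.

## II. Learning Problem

### A. The Inequality Systems

The network evolves by

$$x_i(t+1)=\sigma\Big(\sum_{j=1}^n w_{ij}x_j(t)-\theta_i\Big),\qquad i=1,\dots,n,\tag{1}$$

where $\sigma(z)=1$ for $z\ge0$ and $\sigma(z)=-1$ otherwise. Following [1], we exclude the identity network by asking for $w_{ii}=0$. An element for which this is impossible falls back on copying its own state.

Let $c^\alpha(i)\in\{\pm1\}^n$ be the vector $s_i^\alpha(-1,s_1^\alpha,\dots,s_n^\alpha)$ with the coordinate of input $i$ removed. Let $x$ list $\theta_i$ and the weights $w_{ij}$, $j\ne i$. A slight decrease of $\theta_i$ removes all ties in (1). Hence element $i$ can be trained exactly when the system

$$\langle c^\alpha(i),x\rangle>0,\qquad \alpha=1,\dots,m,\tag{2}$$

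is solvable.

For use in Section IV we treat a more general system. Let $d\in\{n,n+1\}$. Each element has nonempty sets $A_1,\dots,A_m\subseteq\{\pm1\}^d$, and we seek $x\in\mathbb R^d$ with

$$\langle a,x\rangle>0\qquad\text{for all }a\in A_1\cup\dots\cup A_m.\tag{3}$$

System (2) is the case $A_\alpha=\{c^\alpha(i)\}$.

A vector $v$ *misses* $\alpha$ if $\langle a,v\rangle\le0$ for some $a\in A_\alpha$, and such an $a$ is a *witness*. A *scan* of $v$ finds all indices that it misses. A *joint scan* does this for one vector per element.

### B. Two Programming Tools

A cutting-plane method proposes points one at a time. For each point that is not accepted, it receives an arbitrary linear inequality violated by that point.

*Fact 1 (Jiang, Lee, Song, and Wong [13, Theorem 1.1]):* There is a randomized cutting-plane method for the box $[-R,R]^d$ that uses $O(d\log(dR))$ proposals and $O(d^3\log(dR))$ operations. With high probability, either a proposal is accepted or the inequalities received leave no ball of radius 1 in the box.

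*Fact 2 (van den Brand et al. [5], special case):* Let $E\in\{\pm1\}^{D\times N}$ and $e\in\{0,1\}^D$, and suppose that $Ey=e$ has a solution in $[0,1]^N$. For $0<\delta<1/2$, one can find with high probability $y\in[0,1]^N$ with $\|Ey-e\|_\infty\le\delta$, using $\tilde O((ND+D^{2.5})\log(1/\delta))$ operations.

We cut each method off at its time bound and repeat it $O(\log n)$ times, so that it fails with probability at most $1/(4n)$. We will have $\log R=O(n\log n)$. The repeated cutting-plane method then makes at most $N=O(n^2\log^2n)$ proposals and uses $\tilde O(n^4)$ operations.

### C. Balanced Learning Algorithm

Put $k=\lceil20/\varepsilon\rceil$ and $T=4dk$, and choose a prime $q$ with $T<q\le2T$. Set

$$R=3dq\cdot d!,\qquad \lambda=\lceil(3m)^{1/k}\rceil,\qquad \eta=\frac1{T\lambda},\qquad h=\lceil\eta^{-1}\ln(nN)\rceil.$$

*Procedure for one element:* Give each index the mass $p_\alpha=1$, set $t=1$, and start the cutting-plane method. Treat each proposal $x$ as follows.

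1) If $x\notin[-R,R]^d$, answer with a violated inequality of the box and take the next proposal.

2) Round $x$ to a vector $v\in\mathbb Z^d$ such that
$$v\equiv(1,t,\dots,t^{d-1})\pmod q,\qquad \|v-x\|_\infty\le q/2.\tag{4}$$

3) Draw $h$ indices independently, with probabilities proportional to their masses. If $v$ misses one of them, go to step 6.

4) Scan $v$, and let $B$ be the set of missed indices. If $B$ is empty, output $v$ and stop.

5) If $\sum_{\alpha\in B}p_\alpha\le\eta\sum_\alpha p_\alpha$, *keep* $v$: set $v_t=v$, multiply $p_\alpha$ by $\lambda$ for each $\alpha\in B$, and increase $t$ by one. If $T$ vectors have now been kept, output their balanced sum, defined below, and stop.

6) Take a witness $a$ for a missed index. Answer with the inequality $\langle a,\xi\rangle\ge dq$ in the unknown $\xi$, and take the next proposal.

The answer in step 6 is legitimate, since $\langle a,x\rangle\le\langle a,v\rangle+dq/2<dq$.

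Suppose the cutting-plane method ends before the procedure stops. Let $A'$ be the set of witnesses used in step 6. Apply Fact 2, with $\delta=1/(4d\cdot d!)$, to the equations $\sum_{a\in A'}y_aa=0$ and $\sum_{a\in A'}y_a=1$. Report "no solution" if a resulting vector satisfies

$$y\ge0,\qquad d!\,\Big\|\sum_{a\in A'}y_aa\Big\|_1<\sum_{a\in A'}y_a.\tag{5}$$

Otherwise the procedure *fails*.

*Balanced sum:* Start with $\gamma_1=\dots=\gamma_T=1$, and write

$$H=\sum_{t=1}^T\gamma_t^2v_tv_t^{\mathsf T},\qquad \ell_t=\gamma_t^2\,v_t^{\mathsf T}H^{-1}v_t.$$

While some $\ell_t$ exceeds $2d/T$, halve that $\gamma_t$ and update these quantities. The balanced sum is the final vector $w=\sum_t\gamma_tv_t$.

*The whole network:* Run the $n$ procedures in rounds. In a round, each unfinished procedure advances until it ends or reaches step 4. One joint scan then serves all that are waiting. If any procedure fails, repeat the whole attempt with fresh randomness.

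### D. Analysis of the Procedure

*Lemma 1:* Let $A\subseteq\{\pm1\}^d$, and suppose that the system $\langle a,x\rangle>0$, $a\in A$, is solvable. Then some $x^*$ satisfies $\|x^*\|_\infty\le d!$ and $\langle a,x^*\rangle\ge1$ for all $a\in A$. Moreover, the inequalities $\langle a,\xi\rangle\ge dq$, $a\in A$, leave a ball of radius 1 in $[-R,R]^d$.

*Proof:* We may assume that $A$ is nonempty. By scaling, the polyhedron $\{x:\langle a,x\rangle\ge1,\ a\in A\}$ is nonempty. A minimal face of it is the solution set of some linearly independent equations $\langle a,x\rangle=1$. Choose a maximal nonsingular submatrix of these equations and set the other unknowns to zero. Cramer's rule gives a point $x^*$ whose remaining coordinates are quotients of determinants. Each numerator has modulus at most $d!$, and the denominator is a nonzero integer.

If $\|u\|_2\le1$, then $\xi=2dq\,x^*+u$ lies in the box, and $\langle a,\xi\rangle\ge2dq-\sqrt d\ge dq$. ∎

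*Lemma 2:* Let $v_1,\dots,v_T\in\mathbb Z^d$, where $T=4dk$, have entries of modulus at most $V$. Suppose that any $d$ of them are linearly independent. Then their balanced sum $w$ can be computed in $O(T^3\log(TV))$ operations, and for every $a\in\mathbb R^d$,

$$\#\{t:\langle a,v_t\rangle\le0\}<k\quad\Longrightarrow\quad\langle a,w\rangle>0.\tag{6}$$

*Proof:* We use the usual potential for this kind of scaling,

$$\Phi=\ln\det H-\frac dT\sum_{t=1}^T\ln\gamma_t^2.$$

Every determinant of $d$ of the vectors is a nonzero integer. By the Cauchy–Binet formula,

$$\det H\ \ge\ \max_{|J|=d}\prod_{t\in J}\gamma_t^2\ \ge\ \Big(\prod_{t=1}^T\gamma_t^2\Big)^{d/T}.$$

Thus $H$ is always invertible and $\Phi\ge0$. Initially $\Phi\le d\ln(TV^2)$, by Hadamard's inequality.

Halving $\gamma_t$ subtracts $\frac34\gamma_t^2v_tv_t^{\mathsf T}$ from $H$, and so multiplies $\det H$ by $1-\frac34\ell_t$. Since $\ell_t>2d/T$, the change in $\Phi$ is at most

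$$-\frac34\ell_t+\frac dT\ln4<\frac dT\Big(\ln4-\frac32\Big)<-\frac d{10T}.$$

There are therefore at most $10T\ln(TV^2)$ halvings. The $T\times T$ matrix with entries $v_s^{\mathsf T}H^{-1}v_t$ is computed once in $O(T^3)$ operations. The Sherman–Morrison formula updates it in $O(T^2)$ operations per halving. This proves the cost bound.

Now let $a$ satisfy the hypothesis of (6). Put $z_t=\gamma_t\langle a,v_t\rangle$, using the final coefficients. Then $z\ne0$ and $a^{\mathsf T}Ha=\|z\|_2^2$. At termination $\ell_t\le2d/T=1/(2k)$ for all $t$. The Cauchy–Schwarz inequality gives

$$z_t^2\le\ell_t\,a^{\mathsf T}Ha\le\frac{\|z\|_\infty\|z\|_1}{2k}.$$

Hence $\|z\|_\infty\le\|z\|_1/(2k)$. At most $k-1$ coordinates of $z$ are negative, so

$$\langle a,w\rangle=\sum_tz_t\ \ge\ \|z\|_1-2(k-1)\|z\|_\infty\ \ge\ \frac{\|z\|_1}k>0.\qquad∎$$

*Lemma 3:* Every vector output by the procedure solves (3), and every report of "no solution" is true. The procedure fails with probability at most $1/(2n)$.

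*Proof:* An output of step 4 misses no index, so it solves (3).

Consider an output of step 5. Keeping a vector multiplies the total mass by at most $1+\eta\lambda=1+1/T$. The final total is therefore at most

$$m(1+1/T)^T<3m\le\lambda^k.$$

An index missed by exactly $\mu$ kept vectors has mass $\lambda^\mu$, so $\mu<k$. Thus every $a\in\bigcup_\alpha A_\alpha$ satisfies the hypothesis of (6).

By (4), the determinant of any $d$ kept vectors is congruent modulo $q$ to a Vandermonde determinant. Its nodes are distinct modulo $q$ because $q>T$, so it is nonzero. Lemma 2 applies and shows that the output solves (3).

Next suppose that (5) holds and (3) is solvable. The point $x^*$ of Lemma 1 gives

$$\sum_ay_a\le\Big\langle\sum_ay_aa,\,x^*\Big\rangle\le d!\,\Big\|\sum_ay_aa\Big\|_1,$$

which contradicts (5).

Finally, suppose that the cutting-plane method runs to its end and neither tool of Section II-B fails. The inequalities from $A'$ leave no unit ball in the box. By Lemma 1, the system $\langle a,x\rangle>0$, $a\in A'$, is unsolvable. By Gordan's theorem, zero is a convex combination of $A'$. Fact 2 therefore returns $y\ge0$ with

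$$d!\,\Big\|\sum_a y_aa\Big\|_1\le d!\,d\,\delta=\frac14,\qquad \sum_a y_a\ge1-\delta\ge\frac34,$$

and (5) holds. So the procedure can fail only if one of the two tools fails. ∎

### E. The Complexity and Completeness of the Algorithm

*Lemma 4:* Assume the following.

a) After $O(n^2)$ operations of preparation on a vector $v$, one can decide in $O(n)$ operations whether $v$ misses a given index, and find a witness if it does.

b) After this preparation, a joint scan costs $O(\Gamma)$ operations, where $\Gamma\ge mn$.

Then the balanced learning algorithm solves, or proves unsolvable, all $n$ systems (3) in $O(n\Gamma+n^{5+\varepsilon})$ expected operations.

*Proof:* By Lemma 3, an attempt succeeds with probability at least $1/2$ and gives only correct answers. Attempts are independent, so it suffices to bound the expected cost of one.

Call a scan *wasted* if the missed indices carry more than an $\eta$ fraction of the mass. The draws in step 3 are made after $v$ and the masses are fixed. Conditionally on the past, a proposal therefore causes a wasted scan with probability at most

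$$(1-\eta)^h\le\frac1{nN}.$$

There are at most $nN$ proposals in all. Hence the total number $U$ of wasted scans has expectation at most 1.

A scan that is not wasted either adds a kept vector or ends its procedure. Each element makes at most $T$ such scans. The number of joint scans is thus at most $T+U$, which has expectation $O(n)$. After each joint scan we update the masses and their prefix sums in $O(mn)$ operations. This part costs $O(n\Gamma)$ in expectation.

Now consider a single proposal. Rounding by bisection costs $O(d\log R)=O(n^2\log n)$. A draw costs $O(\log m)=O(n)$, by binary search in the prefix sums, and its test costs $O(n)$. Since $h=O(n\lambda\log n)$, all proposals together cost

$$O(nN\cdot n^2\lambda\log n)=O(n^5\lambda\log^3n).\tag{7}$$

If $m\le n^{10}$, then $\lambda=O(n^{\varepsilon/2})$, and (7) is $O(n^{5+\varepsilon})$. If $m>n^{10}$, then $n^5<\sqrt m$ and $\lambda=O(\sqrt m)$, so (7) is $O(m\log^3n)=O(n\Gamma)$.

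The cutting-plane method, the application of Fact 2, and the balanced sum (with $V=R+q$) each cost $\tilde O(n^4)$ per element. Together they add $\tilde O(n^5)$. ∎

**Theorem 1:** For every fixed $\varepsilon>0$, the balanced learning algorithm is complete. For each element it returns either a solution of (2) or a certificate that none exists, and it never errs. Its expected complexity for the whole network is

$$O\big(n\,M(m,n)+n^{5+\varepsilon}\big).$$

*Proof:* Take $d=n$ and $A_\alpha=\{c^\alpha(i)\}$. A test is one inner product, so condition a) of Lemma 4 holds.

Let $S$ be the $m\times n$ matrix whose rows are the samples. For a joint scan, let column $i$ of an $n\times n$ matrix $X$ hold the candidate weights of element $i$, with $X_{ii}=0$. Let $\theta_i$ be its candidate threshold. This candidate misses $\alpha$ exactly when

$$s_i^\alpha\big((SX)_{\alpha i}-\theta_i\big)\le0.$$

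So condition b) holds with $\Gamma=M(m,n)$. ∎

The entries of $X$ are integers of $O(n\log n)$ bits. The saving therefore does not come from operating on unusually long numbers.

Let $\omega(b)$ be the exponent of multiplying an $n^b\times n$ matrix by an $n\times n$ matrix, and let $\omega=\omega(1)$. Lotti and Romani [14] proved that $\omega(b)-b\to1$ as $b\to\infty$. Recent preprints give $\omega\le9/4$ [15] and $\omega(b)\le b+1+1/(4b)$ for $b\ge1$ [16].

*Corollary 1:* For every fixed $\varepsilon>0$, complete learning has expected complexity

1) $O(mn^{\omega+\varepsilon}+n^{5+\varepsilon})$ for all $m$;
2) $O(mn^{2+\varepsilon})$ for $m\ge n^b$, where $b$ depends only on $\varepsilon$;
3) $O(mn^{2+1/(4b)+\varepsilon}+n^{5+\varepsilon})$ for every fixed $b\ge1$ and $m\ge n^b$.

*Proof:* Cutting $S$ into blocks of $\lceil n^b\rceil$ rows gives $M(m,n)\le\lceil m/n^b\rceil\,n^{\omega(b)+o(1)}$. For 1), take $b=1$. For 2), use [14] to choose $b\ge3$ with $\omega(b)-b<1+\varepsilon$. For 3), use [16]. ∎

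## III. Testing the Attractive Radii of Training Samples

*Definition:* A sample has *one-step radius at least $r$* if one application of (1) maps every state within Hamming distance $r$ of the sample to the sample. Its attractive radius in the sense of [1] is then at least $r$.

From now on the self-weights $w_{ii}$ are free, so $d=n+1$. Prescribe radii $r_1,\dots,r_m\in\{0,\dots,n\}$. For element $i$ and sample $\alpha$, write $c=s_i^\alpha(-1,s_1^\alpha,\dots,s_n^\alpha)$, with coordinates numbered $0,\dots,n$. Let $A_\alpha$ consist of the vectors obtained from $c$ by reversing at most $r_\alpha$ of the coordinates $1,\dots,n$. A network with the prescribed one-step radii exists exactly when all $n$ systems (3) are solvable.

These sets can be exponentially large, but they can still be scanned quickly. We combine the sorting argument of [1, Section III] with the blocking technique of Matoušek's dominance algorithm [17].

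*Lemma 5:* For these sets, the conditions of Lemma 4 hold with $\Gamma=n\sqrt{m\,M(m,n)}$.

*Proof:* Prepare $v$ by sorting the indices $1,\dots,n$ in decreasing order of $|v_j|$. Call $j\ge1$ *supporting* if $c_jv_j>0$. Reversing a supporting coordinate lowers the inner product by $2|v_j|$. Reversing any other coordinate does not lower it. Therefore

$$\min_{a\in A_\alpha}\langle a,v\rangle=\langle c,v\rangle-2\sum_{j\in J}|v_j|,\tag{8}$$

where $J$ consists of the first $r_\alpha$ supporting indices, or all of them if there are fewer. This gives the test and the witness in $O(n)$ operations.

For a joint scan, cut the sorted list of each element into $g$ consecutive blocks of length at most $\lceil n/g\rceil$. Let $I$ be the union of the first $l$ blocks. The number of supporting indices in $I$, and the sum of $|v_j|$ over them, are respectively

$$\frac12\sum_{j\in I}\big(|\operatorname{sgn}v_j|+c_j\operatorname{sgn}v_j\big),\qquad \frac12\sum_{j\in I}\big(|v_j|+c_jv_j\big).\tag{9}$$

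Here $c_j=s_i^\alpha s_j^\alpha$, while $I$ and $v$ do not depend on $\alpha$. For fixed $l$, two products of $S$ with $n\times n$ matrices thus yield (9) for all pairs $(\alpha,i)$. One further product yields all the values $\langle c,v\rangle$.

For each pair, find the largest $l\ge0$ for which the count in (9) is at most $r_\alpha$. The remaining members of $J$, if any, lie in the next block. Reading that block completes (8).

Write $M=M(m,n)$, so that $\max(mn,n^2)\le M\le2mn^2$. The total cost is $O(gM+mn^2/g)$. Taking $g=\lceil n\sqrt{m/M}\rceil$ makes it $O(n\sqrt{mM})$. ∎

## IV. The Optimization of Attractive Radii

In [1], a Euclidean margin is maximized as a substitute for the radius. Lemma 5 lets us work with the one-step Hamming radius itself.

**Theorem 2:** Given radii $r_1,\dots,r_m$, one can find a network in which each $s^\alpha$ has one-step radius at least $r_\alpha$, or certify that no such network exists. The algorithm never errs, and its expected complexity is

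$$O\big(n^2\sqrt{m\,M(m,n)}+n^{5+\varepsilon}\big).$$

This is $O(mn^{(3+\omega)/2+\varepsilon}+n^{5+\varepsilon})$ for all $m$. It is $O(mn^{5/2+\varepsilon})$ for $m\ge n^b$, where $b$ depends only on $\varepsilon$.

*Proof:* Combine Lemmas 4 and 5, and bound $M(m,n)$ as in Corollary 1. ∎

*Corollary 2:* With an extra factor $O(\log n)$, one can find a network that maximizes the smallest one-step radius of the samples among all networks of the form (1).

*Proof:* The common radius 0 is attained by the identity network. If a common radius is attainable, so is every smaller one. Apply Theorem 2 within a bisection on $\{0,\dots,n\}$. ∎

## V. Comparison Among Different Algorithms

The table gives the cost of complete learning for the whole network. General programming methods are applied to each element, at the accuracy $2^{-O(n\log n)}$ that an exact answer requires.

| Method | Arithmetic operations |
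|---|---|
| Ellipsoid learning, as stated in [1] | $O(mn^4\ln n)$ |
| Volumetric cutting planes [2], [3] | $O(mn^4\log n+n^{\omega+3+\varepsilon})$ |
| Clarkson's algorithm [4] | $O(mn^3)+\mathrm{poly}(n)$ |
| Interior points for tall programs [5] | $\tilde O(mn^3+n^{4.5})$ |
| Long-step interior points [18], for $m\ge n$ | $m^{\omega+o(1)}n^2$ |
| **Theorem 1, all $m$** | $O(mn^{\omega+\varepsilon}+n^{5+\varepsilon})$ |
| **Theorem 1, $m\ge n^{b(\varepsilon)}$** | $O(mn^{2+\varepsilon})$ |

For $m=n^3$, the exponent of $n$ is 7 in [1] and 6 by [5]. Corollary 1 lowers it to $5+1/12+\varepsilon$.

*Ellipsoid learning:* The iteration count in [1] rests on Lemma 1 of that paper, according to which the vertices of $\{x:Cx\le0,\ \|x\|_\infty\le1\}$ have coordinates in $\{0,\pm1\}$. This is false. Let $C$ have the four rows that begin with $-1$ and continue with a permutation of $(-1,1,1,1)$. Then $(1,\frac12,\frac12,\frac12,\frac12)$ is a vertex. Our proofs do not use that lemma.

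*Clarkson's algorithm:* Joint scans could also be added directly to [4] or [7]. Each element would then solve about $n$ programs of about $n^2$ constraints each. Even with [5] as the solver, the additive term would be about $n^6$, which gives no gain for $m\le n^3$. The balanced sum removes this factor $n$.

*Choice of cutting-plane method:* Facts 1 and 2 affect only the additive term. Vaidya's deterministic method [2] can replace both. Its termination already proves unsolvability, and the additive term becomes $n^{\omega+3+\varepsilon}$.

## VI. Conclusions

All elements of a network can be trained exactly with an expected $O(n)$ shared scans of the samples, each of which is one matrix product. The coefficient of $m$ in the learning complexity falls from $n^4\ln n$ in [1], and $n^3$ by the best general programming methods, to $n^{2+\varepsilon}$. Optimal one-step radii are obtained with coefficient $n^{5/2+\varepsilon}$.

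The algorithms are randomized, and the gain relies on fast matrix multiplication. For $m\le n^2$ they do not improve on interior-point methods. Lowering the additive term $n^{5+\varepsilon}$ and removing the randomness remain open.
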